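\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\REG}{{\tt REG}}

\title{Return-Optimal Online Testing with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organization that screens a stream of proposals must decide how long to test each one and whether to adopt it. Its return on investment (ROI) is the adopted value per unit of testing time. Cesa-Bianchi, Cesari, Mansour and Perchet showed that the best ROI in a given list of sequential tests can be approached at rate $\tilde O(N^{-1/3})$ after $N$ proposals, with a bound that grows with the duration of the longest test. We determine the minimax rate of this problem up to universal constants. In their model of binary observations, we give a polynomial-time algorithm with regret $O(N^{-1/3})$ against \emph{all} sequential tests, uniformly over the unknown distribution of proposal values. We prove a matching lower bound that already holds against two tests of duration at most two. Learning the Bayes-optimal test is therefore no harder than choosing between two tests. The upper bound extends to log-concave exponential families. For arbitrary observations and $K$ tests of arbitrary, possibly unbounded, duration, the minimax rate is $\Theta(\min\{1,(\log K/N)^{1/3}\})$. The main tool is a deadline that interrupts long tests, and we show that no duration-free bound is possible without it.
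\end{abstract}

\section{Introduction}

Online services, laboratories and product teams often have more ideas than they can test. Time spent on one idea delays all the others, so the most accurate test is rarely the most profitable one. The right amount of testing depends on how the values of ideas are distributed. This distribution is unknown, and it is hard to learn because the value of an idea is never revealed, even after adoption.

Formally, we consider the ROI maximization problem of Cesa-Bianchi, Cesari, Mansour and Perchet \cite{roi}. Task $n$ concerns a proposal with a hidden value $\mu_n\in[-1,1]$, drawn from an unknown prior. A controller draws noisy observations of $\mu_n$, each taking one unit of time, and then accepts or rejects. Acceptance earns $\mu_n$. The objective is the expected total reward divided by the expected total time.

For a finite list of testing policies, the algorithm of \cite{roi} converges at rate $\min\{1/(\Delta^2N),N^{-1/3}\}$, where $\Delta$ is the suboptimality gap. This holds up to logarithms and factors polynomial in the longest duration. Countable lists are handled by reduction to a finite sublist that depends on the instance. To our knowledge, these are the best known guarantees, and they leave two questions. Is the exponent $1/3$ necessary? Can one dispense with the list and compete, uniformly over priors, with the best test that could be designed if the prior were known? That test may have unbounded duration, and there are exponentially many stopping boundaries of each length.

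We answer both questions by using an idea of Cayci, Gupta and Eryilmaz \cite{cge} from continuous-time task allocation: attach a deadline to every action, and choose it to maximize reward per unit of processing time. There, the deadline improves the reward rate. Here, it also makes the rate learnable. A test that no deadline can improve has a light-tailed duration, whatever the prior, so we can evaluate it from mostly short experiments. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item \textbf{Learning the optimal sequential test:} For binary observations, we obtain regret $O(N^{-1/3})$ against all policies in polynomial time. There is no logarithmic factor and no assumption on the prior. The same regret holds for log-concave exponential families.
\item \textbf{Duration-free learning with arbitrary observations:} For any $K$ policies, we obtain regret $O((\log K/N)^{1/3})$. Their durations need not have finite means.
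\item \textbf{Matching lower bounds:} Both rates are optimal for all controllers, and the gap-dependent order $1/(\Delta^2N)$ of \cite{roi} cannot be improved either. A controller that cannot interrupt may suffer constant regret against two policies.
\end{enumerate}

\textbf{Related Work:} Interruption as a means of improving a reward rate is studied in \cite{ces,cge}, and earlier for Las Vegas algorithms in \cite{luby}. In \cite{ces,cge}, rewards are observed and an action is an arm with a deadline. In our problem, rewards are hidden and an action is an entire stopping rule. We take from \cite{roi} the device of drawing additional observations to estimate rewards without bias. Optimal experimentation with a known prior is studied in \cite{schmit,azevedo}. Appendix \ref{app:related} discusses further connections and the sources of our other tools.

\section{Online Learning Framework for Return on Investment}\label{sec:model}

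Two examples illustrate the model.
\begin{itemize}[leftmargin=*]
\item \textbf{Repeated A/B Testing:} A proposal is a product change, and an observation records whether one user prefers it to the current product. User traffic is the scarce resource.
\item \textbf{Candidate Screening:} A proposal is a compound or a trained model, and an observation is one noisy evaluation, possibly with side information. Evaluation time is the scarce resource.
\end{itemize}

Observations lie in a space $\mathcal X$ with a known score $f:\mathcal X\to[-1,1]$. Task $n$ has a hidden type $\theta_n$, drawn independently from an unknown prior $G$. Given $\theta_n$, its observations $X_{n,1},X_{n,2},\ldots$ are i.i.d.\ with law $P_{\theta_n}$, and its value is $\mu_n=\E[f(X_{n,1})\mid\theta_n]$. We omit $n$ for a generic task. In the \emph{binary model} of \cite{roi}, $\mathcal X=\{-1,1\}$, $f(x)=x$, and $G$ is any distribution of $\mu$ on $[-1,1]$.

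A \emph{policy} $\pi=(\tau,A)$ consists of a stopping time $\tau\ge1$ and a decision $A\in\{0,1\}$ determined by $X_1,\ldots,X_\tau$, with $A=0$ if $\tau=\infty$. Its reward, its cost, and its net value at a price $\lambda$ per unit time are
\[
r(\pi)=\E[\mu A],\qquad c(\pi)=\E[\tau],\qquad V_\lambda(\pi)=r(\pi)-\lambda c(\pi).
\]
Its ROI is $r(\pi)/c(\pi)$, read as zero if $c(\pi)=\infty$.

\begin{definition}[Deadline]
For an integer $t\ge1$, the policy $\pi|t$ runs $\pi$ for at most $t$ observations and rejects if $\pi$ has not stopped by then. A deadline is dyadic if it belongs to $\{1,2,4,\ldots\}$.
\end{definition}

A controller knows $N$ and chooses the policy for each task from past observations and private randomness. Let $T_n$ and $R_n$ be the duration and reward of task $n$. The optimal rate in a class $\Pi$ and the regret are
\begin{equation}\label{eq:regret}
\lambda^*=\max\Big\{0,\ \sup_{\pi\in\Pi}\frac{r(\pi)}{c(\pi)}\Big\},\qquad
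\REG_\Pi(N)=\lambda^*-\frac{\E\sum_{n\le N}R_n}{\E\sum_{n\le N}T_n}.
\end{equation}
Note that $\lambda^*\in[0,1]$.

\begin{definition}[Ordered Model]
A model is ordered if it is the binary model, or if $\mathcal X\subseteq\mathbb R$, $f$ is nondecreasing, and $P_\theta$ has density $e^{\theta x-\psi(\theta)}\nu(x)$ for $\theta$ in an open interval. Here $\nu$ is a known log-concave density on $\mathbb R$, or a known log-concave mass function on an interval of integers.
\end{definition}

Gaussian location, Poisson and binomial families are examples. We study two settings, each with a complexity parameter $\Lambda\ge1$.
\begin{itemize}[leftmargin=2.5em]
\item[(O)] The model is ordered, $\Pi$ is the class of \emph{all} policies, and $\Lambda=1$.
\item[(F)] The laws $P_\theta$ are arbitrary and unknown. The class $\Pi$ consists of $K\ge2$ given policies and all their versions with dyadic deadlines, and $\Lambda=\ln(2K)$.
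\end{itemize}
A regret bound in (F) holds in particular against the $K$ given policies. Throughout, $C$ denotes a universal constant that may change from line to line.

\section{Structure of Near-Optimal Offline Policies}\label{sec:offline}

We first show that, when the prior is known, it suffices to consider policies with two properties that help estimation. The first concerns duration.

\begin{proposition}[Optimal Deadlines Give Light Tails]\label{prop:tail}
Let $h$ be dyadic and $\lambda h\ge1$. Suppose that $c(\pi)<\infty$ and $V_\lambda(\pi)\ge V_\lambda(\pi|t)$ for every dyadic $t$. Then
\[
\P(\tau>2^kh)\le2^{-k(k-1)/2}\qquad\text{for all integers }k\ge0.
\]
\end{proposition}

The reason is that a task earns at most one unit. Continuing past a deadline can therefore pay only if the expected remaining time is at most $1/\lambda$. The second property concerns the shape of the test.

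\begin{definition}[Monotone Policy]
A policy is monotone if, for every $i$, the function $\I\{\tau\le i,A=1\}$ is nondecreasing and the function $\I\{\tau\le i,A=0\}$ is nonincreasing in each observation.
\end{definition}

Deadlines preserve monotonicity: from time $t$ onward, $\pi|t$ has rejected exactly when $\pi$ has not accepted by time $t$. The next statement is a version of the classical monotonicity of Bayes sequential tests \cite{sobel}.

\begin{proposition}[Monotone Policies Suffice]\label{prop:monotone}
Consider an ordered model and a finitely supported prior, with atoms in $(-1,1)$ in the binary case. For every $\lambda\in\mathbb R$ and $t\ge1$, backward induction gives a monotone policy that maximizes $V_\lambda$ among policies with $\tau\le t$.
\end{proposition}

Fix an accuracy $\eps\in(0,1)$, and let $\kappa$ be the least positive integer with $2^{-\kappa(\kappa-1)/2}\le\eps/4$. For a dyadic \emph{scale} $h$, let
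\[
\mathcal D_h=\{1,2,4,\ldots,2^\kappa h\},\qquad q_k=2^{-(k-1)(k-2)/2}\quad(k\ge1).
\]
The \emph{candidate class} $\mathcal C_h\subseteq\Pi$ consists of the monotone policies with $\tau\le2^\kappa h$ in (O), and of the $K$ given policies with deadlines in $\mathcal D_h$ in (F).

\begin{proposition}[Near-Optimal Candidate]\label{prop:candidate}
If $\lambda^*h\ge1$, there is $\pi^\circ=(\tau^\circ,A^\circ)\in\mathcal C_h$ such that $V_{\lambda^*}(\pi^\circ)\ge-\eps/2$ and $\P(\tau^\circ>2^{k-1}h)\le q_k$ for $1\le k\le\kappa$.
\end{proposition}

Appendix \ref{app:offline} proves these three propositions.

\section{Online Learning for Return Maximization ({\tt OLRM})}\label{sec:online}

By Proposition \ref{prop:candidate}, the relevant time scale is $1/\lambda^*$. A task of that length has a constant opportunity cost, even when $\lambda^*$ is very small. Our algorithm finds this scale by doubling.

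\textbf{Feedback at scale $h$:} For $d\in\mathcal D_h$, always write $k=\log_2(d/h)$, and set
\[
\sigma_d=\begin{cases}\eps2^{k/4},&k\le0,\\ \eps2^k,&k>0,\end{cases}
\qquad m_d=\lceil\Lambda/\sigma_d^2\rceil.
\]
\emph{Batch $d$} consists of $m_d$ fresh tasks. In each of them the controller draws $d+1$ observations and rejects. For $\pi\in\mathcal C_h$, let $a_d(\pi)$, $b_d(\pi)$ and $s_d(\pi)$ be the respective expectations of
\begin{equation}\label{eq:stats}
f(X_{d+1})A\,\I\{d/2<\tau\le d\},\qquad
\frac1d\sum_{d/2<i\le d}\I\{\tau\ge i\},\qquad
\I\{\tau>d/2\}.
\end{equation}
These are functions of the first $d+1$ observations, and the third bounds the absolute values of the other two. Since $X_{d+1}$ is independent of the earlier observations given the type,
\begin{equation}\label{eq:decomp}
r(\pi)=\sum_{d\in\mathcal D_h}a_d(\pi),\qquad c(\pi)=\sum_{d\in\mathcal D_h}d\,b_d(\pi).
\end{equation}

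\textbf{Estimates:} In (F), let $\widehat a_d,\widehat b_d,\widehat s_d$ be the averages of \eqref{eq:stats} over batch $d$.

In (O), we first fit a prior. Let $\widehat P_d$ be the empirical law of $X_1+\cdots+X_{d+1}$ in batch $d$, and let $P_d^{G'}$ be the law of this sum under a prior $G'$. Define
\begin{equation}\label{eq:fit}
D(G')=\max_{d\in\mathcal D_h}\ \sup_{\text{intervals }I}\
\frac{|\widehat P_d(I)-P_d^{G'}(I)|}{(1+|k|)^2\sigma_d\,(\widehat P_d(I)+\sigma_d)^{1/4}}.
\end{equation}
Let $\mathcal G$ be the set of finitely supported priors with rational atoms and weights. In the binary model, restrict the atoms to a rational $\eps^4$-net of $[-1,1]$ of size $O(\eps^{-4})$ inside $(-1,1)$. Choose $\widehat G\in\mathcal G$ with $D(\widehat G)\le\inf_{\mathcal G}D+1$. Let $\widehat a_d,\widehat b_d,\widehat s_d$ be the expectations of \eqref{eq:stats} under $\widehat G$.

In both settings, define $\widehat r$ and $\widehat c$ by substitution in \eqref{eq:decomp}. Then $0\le\widehat b_d\le\widehat s_d\le1$ and $\widehat c\ge\widehat b_1=1$. Call $\pi\in\mathcal C_h$ \emph{admissible} if
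\begin{equation}\label{eq:admissible}
\widehat s_{2^kh}(\pi)\le q_k+\sqrt\eps\qquad\text{for }1\le k\le\kappa.
\end{equation}

\begin{definition}[{\tt OLRM} Algorithm]
Set $\eps=(\Lambda/N)^{1/3}$. For $h=1,2,4,\ldots$ with $h\le1/\eps$, collect the batches of scale $h$ and consider the index
\[
\frac{\widehat r(\pi)+\eps}{\widehat c(\pi)}.
\]
If some admissible policy has index at least $3/h$, commit to an admissible policy of largest index for all remaining tasks. If no scale leads to a commitment, reject every remaining task after one observation. Use this default from the start if $\eps$ exceeds a small universal constant $\eps_0$.
\end{definition}

\textbf{Interpretation:} Condition \eqref{eq:admissible} imposes the tail behavior of an optimal deadline, which is why few long experiments are needed. The bonus $\eps$ favors fast policies. It is needed because \eqref{eq:regret} gives more weight to runs that take more time, so even a rare commitment to a slow policy can be expensive. In (O), a maximizer is found by backward induction under $\widehat G$, and it is automatically admissible whenever its index reaches $3/h$ (Appendix \ref{app:regret}).

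\begin{proposition}[Uniform Estimation]\label{prop:deviation}
Let $\eps\le\eps_0$. For each scale $h\le1/\eps$ there is a random variable $Z_h\ge1$, with $\P(Z_h>z)\le Ce^{-z}$, such that for all $\pi\in\mathcal C_h$, $d\in\mathcal D_h$ and $g\in\{a,b,s\}$,
\begin{equation}\label{eq:deviation}
|\widehat g_d(\pi)-g_d(\pi)|\le CZ_h^2(1+|k|)^3\sigma_d\big(s_d(\pi)+\sigma_d\big)^{1/4}.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:deviation}. In (O), the point is that conditioning on the sum of the observations turns each statistic of a monotone policy into a function of one variable with total variation at most six. The size of the policy class then plays no role.

\begin{theorem}[Regret Bounds for {\tt OLRM}]\label{thm:upper}
For every prior and every $N\ge1$, the {\tt OLRM} Algorithm satisfies
\[
\REG_\Pi(N)\le CN^{-1/3}\ \text{ in (O)},\qquad
\REG_\Pi(N)\le C\Big(\frac{\log K}{N}\Big)^{1/3}\ \text{ in (F)}.
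\]
In (O) with binary observations, it runs in time polynomial in $N$.
\end{theorem}

The same guarantee holds under a time budget, which is the criterion of \cite{cge}.

\begin{corollary}\label{cor:budget}
Given an integer budget $B\ge1$, run {\tt OLRM} with $\eps=(\Lambda/B)^{1/3}$. The expected reward of the tasks completed within $B$ observations is at least $\lambda^*B-C\Lambda^{1/3}B^{2/3}$.
\end{corollary}

Both results are proved in Appendix \ref{app:regret}.

\section{Lower Bounds}\label{sec:lower}

Consider two tests in the binary model. The first draws one observation. The second draws another one if the first is positive. Both accept exactly when their last observation is positive. Which test is better depends on the third moment of the prior, whereas two observations reveal only its first two moments. We construct priors for which a third observation is always wasteful, so that learning has a cost.

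To obtain the dependence on $K$, attach to each task a label $j\in[J]=\{1,\ldots,J\}$ that appears in all its observations. Thus $\mathcal X=[J]\times\{-1,1\}$ and $f(j,x)=x$. Let $\Pi_J$ consist of the $2^J$ policies that assign one of the two tests to each label.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For all $J,N\ge1$ and $\delta\in(0,1/2]$, every controller has a prior on which
\[
\REG_{\Pi_J}(N)\ge10^{-4}\min\Big\{\delta,\ \frac{J}{\delta^2N}\Big\}.
\]
For $J=1$, the model is binary and the ROIs of the two policies under this prior differ by $\delta/44$.
\end{theorem}

Take $\delta=\min\{1/2,(J/N)^{1/3}\}$. With $J=1$, Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax regret in the binary model is $\Theta(N^{-1/3})$ for every class between $\Pi_1$ and the class of all policies. With $J=\lfloor\log_2K\rfloor$, they show that the worst-case minimax regret for $K$ policies and arbitrary observations is $\Theta(\min\{1,(\log K/N)^{1/3}\})$.

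In (O), the algorithm only runs policies of bounded duration. For binary observations these form a countable class, as considered in \cite{roi}. In (F), it needs the ability to interrupt the given policies, and this cannot be avoided. Call a controller \emph{non-interrupting} if it selects one of the given policies before each task and draws at least as many observations as that policy does. Its accept or reject decision may be arbitrary.

\begin{proposition}[Necessity of Deadlines]\label{prop:necessary}
For every $N$, there are two policies in the binary model, of duration at most $576N+3$, against which every non-interrupting controller has regret at least $1/70$ on some prior.
\end{proposition}

The proofs are in Appendix \ref{app:lower}.

\section{Conclusion}

We determined the minimax rate of ROI maximization and showed that, in ordered models, the rate $N^{-1/3}$ is attainable against the optimal sequential test for the unknown prior. Deadlines remove the dependence on durations, and monotonicity removes the dependence on the number of tests. Our constants are large and have not been optimized. The algorithm also does not adapt to a large gap. Combining the duration-free worst-case bound with a duration-free gap-dependent bound is a natural next step.

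\section*{Broader Impact}

This work is theoretical. A high ROI does not guarantee a small error probability for any individual proposal. Applications in which a mistaken decision can harm people require constraints beyond the objective studied here.

\begin{thebibliography}{99}\small
\bibitem{roi} N. Cesa-Bianchi, T. Cesari, Y. Mansour, and V. Perchet, ``ROI maximization in stochastic online decision-making,'' \emph{NeurIPS}, 2021. arXiv:1905.11797.
\bibitem{cge} S. Cayci, S. Gupta, and A. Eryilmaz, ``Group-fair online allocation in continuous time,'' arXiv:2006.06852, 2020.
\bibitem{ces} S. Cayci, A. Eryilmaz, and R. Srikant, ``Learning to control renewal processes with bandit feedback,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2019.
\bibitem{luby} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inform. Process. Lett.}, 1993.
\bibitem{schmit} S. Schmit, V. Shah, and R. Johari, ``Optimal testing in the experiment-rich regime,'' \emph{AISTATS}, 2019.
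\bibitem{azevedo} E. Azevedo, A. Deng, J. Montiel Olea, J. Rao, and E. G. Weyl, ``A/B testing with fat tails,'' \emph{J. Polit. Econ.}, 2020.
\bibitem{sobel} M. Sobel, ``An essentially complete class of decision functions for certain standard sequential problems,'' \emph{Ann. Math. Statist.}, 1953.
\bibitem{robbins} H. Robbins, ``An empirical Bayes approach to statistics,'' \emph{Proc. Third Berkeley Symp.}, 1956.
\bibitem{karunamuni} R. Karunamuni, ``On empirical Bayes testing with sequential components,'' \emph{Ann. Statist.}, 1988.
\bibitem{deely} J. Deely and R. Kruse, ``Construction of sequences estimating the mixing distribution,'' \emph{Ann. Math. Statist.}, 1968.
\bibitem{tian} K. Tian, W. Kong, and G. Valiant, ``Learning populations of parameters,'' \emph{NeurIPS}, 2017.
\bibitem{dinkelbach} W. Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Sci.}, 1967.
\bibitem{neely} M. Neely, ``Fast learning for renewal optimization in online task scheduling,'' \emph{JMLR}, 2021.
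\bibitem{neely26} M. Neely, ``Adaptive utility optimization for stochastic renewal systems,'' arXiv:2610.14297, 2026.
\bibitem{cls} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Regret minimization under partial monitoring,'' \emph{Math. Oper. Res.}, 2006.
\bibitem{efron} B. Efron, ``Increasing properties of P\'olya frequency functions,'' \emph{Ann. Math. Statist.}, 1965.
\bibitem{sw} A. Saumard and J. Wellner, ``Log-concavity and strong log-concavity: a review,'' \emph{Statist. Surv.}, 2014.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

Learning a decision rule from repeated problems with a common prior is the empirical Bayes approach of Robbins \cite{robbins}. Karunamuni \cite{karunamuni} studied it with sequential component problems and an additive sampling cost. In ROI maximization the price of an observation is itself unknown, and exploration is charged to the learner.

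Fitting a prior by minimum distance and linear programming goes back to Deely and Kruse \cite{deely}. Our criterion \eqref{eq:fit} is a weighted version that combines several test lengths. Recovery of a Bernoulli mixing distribution in Wasserstein distance is studied in \cite{tian}, where the accuracy is limited by the number of observations per task. We need only the values of monotone policies, and do not recover the prior.

Replacing a ratio by a net value at a price is due to Dinkelbach \cite{dinkelbach}. Online optimization of such ratios in renewal systems is developed in \cite{neely,neely26}. The exponent in Theorem \ref{thm:lower} arises from the costly-information mechanism familiar in partial monitoring \cite{cls}. The work in our lower bound is to make that mechanism apply to every sequential test.

\section{Proofs of Propositions \ref{prop:tail}, \ref{prop:monotone} and \ref{prop:candidate}}\label{app:offline}

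\begin{proof}[Proof of Proposition \ref{prop:tail}]
For dyadic $t$,
\[
0\le V_\lambda(\pi)-V_\lambda(\pi|t)
=\E[\mu A\I\{\tau>t\}]-\lambda\E(\tau-t)^+
\le\P(\tau>t)-\lambda t\,\P(\tau>2t).
\]
With $t=2^ih$, this gives $\P(\tau>2^{i+1}h)\le2^{-i}\P(\tau>2^ih)$. Iterate over $i=0,\ldots,k-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:monotone}]
The binary model with $|\mu|<1$ is an exponential family with $\theta=\operatorname{artanh}\mu$. In all cases, therefore, the posterior given $X_1+\cdots+X_i=y$ is proportional to $G(\theta)e^{\theta y-i\psi(\theta)}$. It increases with $y$ in likelihood ratio order. Hence the predictive law of $X_{i+1}$ is stochastically nondecreasing in $y$, and the posterior mean value $M_i(y)$ is nondecreasing.

The optimal values after $i$ observations satisfy $U_t=M_t^+$ and
\[
U_i(y)=\max\big\{0,\ M_i(y),\ -\lambda+\E[U_{i+1}(y+X_{i+1})\mid y]\big\}.
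\]
By backward induction, $U_i$ is nondecreasing. Posterior means form a martingale, so
\[
(U_i-M_i)(y)=\max\big\{-M_i(y),\ 0,\ -\lambda+\E[(U_{i+1}-M_{i+1})(y+X_{i+1})\mid y]\big\}.
\]
The same induction shows that $U_i-M_i$ is nonincreasing.

An optimal policy rejects on $\{U_i=0\}$, accepts on $\{U_i=M_i>0\}$, and otherwise continues. These sets are disjoint, the first is closed downward, and the second is closed upward. Suppose that a path $x$ is accepted at time $i$ and that $x'\ge x$ coordinatewise. Then $x'$ is in no rejection set up to time $i$, since otherwise $x$ would be too. It is in the acceptance set at time $i$, so it is accepted by then. The argument for rejection is symmetric.
\end{proof}

We use the following approximation fact here and in Appendix \ref{app:deviation}. In an ordered model, $P_\theta$ is continuous in total variation as a function of the type, by Scheff\'e's lemma. Thus, for any prior and any $t$, the law of the first $t$ observations can be approximated arbitrarily well in total variation using a finitely supported prior with rational weights and rational interior atoms. In the binary model, moving each value by at most $\eps^4$ changes this law by at most $t\eps^4$.

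\begin{proof}[Proof of Proposition \ref{prop:candidate}]
A policy with ROI $\rho>0$ has cost at most $1/\rho$. Since $\lambda^*>0$, policies whose ROIs approach $\lambda^*$ have $V_{\lambda^*}$ approaching zero. For a policy of finite cost, $V_{\lambda^*}(\pi|t)\to V_{\lambda^*}(\pi)$ as $t\to\infty$. Hence some $\pi_0=\pi|t\in\Pi$, with $t$ dyadic, has $V_{\lambda^*}(\pi_0)>-\eps/4$.

In (O), we may take $\pi_0$ monotone. Indeed, for $\tau\le t$ we have $V_{\lambda^*}(\pi)=\E[f(X_{t+1})A-\lambda^*\tau]$. These values are uniformly approximated under a finitely supported prior, to which Proposition \ref{prop:monotone} applies.

Let $\pi_1$ maximize $V_{\lambda^*}$ among the finitely many dyadic-deadline versions of $\pi_0$. No dyadic deadline improves $\pi_1$, so Proposition \ref{prop:tail} applies to it. The policy $\pi^\circ=\pi_1|2^\kappa h$ belongs to $\mathcal C_h$ and inherits the tail bounds. This last deadline loses at most $2^{-\kappa(\kappa-1)/2}\le\eps/4$ in net value.
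\end{proof}

\section{Proof of Proposition \ref{prop:deviation}}\label{app:deviation}

Since $\kappa=O(\sqrt{\log(1/\eps)})$, for any fixed $\alpha,\gamma>0$ we have
\begin{equation}\label{eq:small}
\big(2^\kappa\ln(1/\eps)\big)^\alpha\eps^\gamma\longrightarrow0\qquad\text{as }\eps\to0.
\end{equation}
All requirements on $\eps_0$ below are instances of \eqref{eq:small}. In particular, we may assume that $\eps^{5/4}\le\sigma_d\le\eps^{3/4}$ and $d+1\le\eps^{-2}$ for all $h\le1/\eps$ and $d\in\mathcal D_h$.

We use Bernstein's inequality in the following form. An average of $m$ i.i.d.\ variables in $[-1,1]$ with second moment at most $v$ differs from its mean by more than $\sqrt{2v\beta/m}+2\beta/m$ with probability at most $2e^{-\beta}$. We also use $xyz\ge x+y+z-2$ for $x,y,z\ge1$.

\textbf{Setting (F).} For dyadic $t$, the statistics \eqref{eq:stats} of $\pi|t$ equal those of $\pi$ if $t\ge d$, and vanish otherwise. Each batch thus involves at most $3K$ nonzero functions, each with second moment at most the corresponding $s_d$. For $z\ge1$, apply Bernstein's inequality with $\beta=z(1+|k|)\Lambda$. The total failure probability is at most
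\[
\sum_{k\in\mathbb Z}6Ke^{1-z-|k|-\Lambda}\le Ce^{-z}.
\]
Outside this event, each error is at most $z(1+|k|)(\sigma_d\sqrt{2s_d}+2\sigma_d^2)$. Let $Z_h$ be the least $z\ge1$ for which these bounds all hold. Then \eqref{eq:deviation} follows.

\textbf{Setting (O).} We control intervals first and then pass to policies. Write $P_d=P_d^G$.

\textbf{Step 1: Empirical intervals.} Represent the $m=m_d$ sums in batch $d$ as quantile transforms of independent uniform variables. An interval $I$ pulls back to an interval of length $\ell=P_d(I)$.

Apply Bernstein's inequality to every dyadic subinterval of $[0,1]$ of length $2^{-j}$, for $0\le j\le\lfloor\log_2m\rfloor$, with $\beta=z(1+|k|)(1+j)$. Its error is at most $4\beta2^{-j/2}/\sqrt m$. The failure probability over all batches and intervals is at most
\[
\sum_{k\in\mathbb Z}\sum_{j\ge0}2^{j+1}e^{-z-|k|-j}\le Ce^{-z}.
\]
Let $Z_h$ be the least $z\ge1$ for which all these bounds hold, and put $Y=Z_h(1+|k|)$.

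An interval of length $\ell$ is a disjoint union of at most two of these dyadic intervals of each length $2^{-j}\le\ell$, and at most two pieces contained in cells of the finest level. The dyadic intervals contribute at most
\[
CYm^{-1/2}\sum_{2^{-j}\le\ell}(1+j)2^{-j/2}\le CYm^{-1/2}\ell^{1/4}.
\]
The error on a remaining piece is at most the larger of the true and empirical masses of its cell. This is at most $CY(1+\log m)/m\le CYm^{-5/8}$. Since $m^{-1/2}\le\sigma_d$,
\begin{equation}\label{eq:interval}
|\widehat P_d(I)-P_d(I)|\le CY\sigma_d(P_d(I)+\sigma_d)^{1/4}.
\end{equation}

\textbf{Step 2: The fitted prior.} The right side of \eqref{eq:interval} is at most $CY\sigma_d$. Hence $P_d(I)+\sigma_d$ and $\widehat P_d(I)+\sigma_d$ are within a factor $CY$ of each other, which gives $D(G)\le CZ_h^{5/4}$.

By the approximation fact, some member of $\mathcal G$ matches every $P_d$ within $\eps^2$ in total variation. The denominators in \eqref{eq:fit} are at least $\sigma_d^{5/4}\ge\eps^2$, so $D(\widehat G)\le D(G)+2$. The triangle inequality, followed by the same comparison of $\widehat P_d(I)$ with $P_d(I)$, yields
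\begin{equation}\label{eq:fitted}
|P_d^{\widehat G}(I)-P_d(I)|\le CZ_h^2(1+|k|)^3\sigma_d(P_d(I)+\sigma_d)^{1/4}.
\end{equation}

\textbf{Step 3: From intervals to policies.} We need the following published result.

\begin{lemma}[Efron \cite{efron}; see also \cite{sw}]\label{lem:efron}
Let $X_1,\ldots,X_i$ be independent with log-concave densities on $\mathbb R$, or with log-concave mass functions on intervals of integers. If $\phi$ is bounded and nondecreasing in each coordinate, then $\E[\phi(X_1,\ldots,X_i)\mid\sum_jX_j=y]$ is nondecreasing in $y$.
\end{lemma}

In the binary model, the conclusion also follows directly by changing a uniformly chosen $-1$ to $+1$. In every ordered model the sum is sufficient, so these conditional expectations do not depend on the type or the prior.

Fix a monotone policy. Let $\mathrm{acc}_i$ and $\mathrm{rej}_i$ indicate acceptance and rejection by time $i$, with both zero for $i=0$. We have
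\[
\I\{\tau>i\}=1-\mathrm{acc}_i-\mathrm{rej}_i,\qquad
f(X_{d+1})\mathrm{acc}_i=(1+f(X_{d+1}))\mathrm{acc}_i-\mathrm{acc}_i.
\]
For $i\le d$, Lemma \ref{lem:efron} shows that their conditional expectations given $X_1+\cdots+X_{d+1}=y$ have total variation in $y$ at most $2$ and $3$, respectively. The first statistic in \eqref{eq:stats} is $f(X_{d+1})(\mathrm{acc}_d-\mathrm{acc}_{\lfloor d/2\rfloor})$. Consequently, the conditional expectation $\bar g$ of any of the three statistics satisfies
\[
|\bar g|\le1,\qquad \operatorname{Var}_{\rm tot}(\bar g)\le6,\qquad \int|\bar g|\,dP_d\le s_d(\pi),
\]
where $\operatorname{Var}_{\rm tot}$ denotes total variation.

Suppose first that $\bar g$ is a step function. Slice its positive and negative parts into horizontal layers, and split each layer into intervals. This gives $\bar g=\sum_j\pm w_j\I_{I_j}$ with $w_j\ge0$ and $\sum_jw_j\I_{I_j}=|\bar g|$. The two ends of each interval contribute $2w_j$ to the variation of $\bar g$ extended by zero at $\pm\infty$. Thus $\sum_jw_j\le(6+2)/2=4$. By H\"older's inequality,
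\[
\sum_jw_j(P_d(I_j)+\sigma_d)^{1/4}\le4^{3/4}\Big(\int|\bar g|\,dP_d+4\sigma_d\Big)^{1/4}.
\]
Since $\widehat g_d-g_d=\int\bar g\,d(P_d^{\widehat G}-P_d)$, summing \eqref{eq:fitted} proves \eqref{eq:deviation}. A function of bounded variation is a uniform limit of step functions with no larger variation or supremum norm, so the general case follows.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:regret}

If $\eps>\eps_0$, the default has regret at most $1\le\eps/\eps_0$. Assume from now on that $\eps\le\eps_0$.

We first check that the selection is well defined in (O). By Proposition \ref{prop:monotone}, the maximum of $\widehat r+\eps-\lambda\widehat c$ over $\mathcal C_h$ is attained for every $\lambda$. As a function of $\lambda$, it is continuous with slope at most $-1$. Its root is the largest index in $\mathcal C_h$, and a maximizer at the root attains that index. If the root is at least $3/h$, Proposition \ref{prop:tail} under $\widehat G$ shows that this maximizer is admissible.

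In the binary model, \eqref{eq:fit} is a linear program with $O(\eps^{-4})$ variables and polynomially many constraints. Rounding its denominators to rationals within a factor of two changes only constants. Backward induction has $O((2^\kappa h)^2)$ states. All fitted rewards and costs have a common denominator of polynomial bit length, so bisection on $\lambda$ finds an exact maximizer in polynomial time.

For the analysis, extend the task sequence beyond $N$ and define the batches of all scales, whether or not they are reached. Let $T_{\rm ex}$ be the time the algorithm spends on batches when allowed to finish its search. Let $\widehat\pi$ be the resulting policy, possibly the default, and put $\Gamma=-V_{\lambda^*}(\widehat\pi)\ge0$. We will prove
\begin{equation}\label{eq:goal}
\lambda^*\E T_{\rm ex}\le C\Lambda\eps^{-2},\qquad \E\Gamma\le C\eps.
\end{equation}
Let $\mathcal E$ be the event that $Z_h\le4\ln(1/\eps)$ at every scale. A union bound gives $\P(\mathcal E^c)\le\eps^3$.

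\textbf{Step 1: Accuracy for admissible policies.} Work on $\mathcal E$. By \eqref{eq:deviation} and \eqref{eq:small}, $|\widehat s_d-s_d|\le\sqrt\eps$ for $1\le k\le\kappa$. Hence the policy $\pi^\circ$ of Proposition \ref{prop:candidate} is admissible whenever $\lambda^*h\ge1$. Moreover, every admissible $\pi$ has $s_d(\pi)\le\bar q_k:=q_k+2\sqrt\eps$ for $k\ge1$. By \eqref{eq:decomp},
\begin{equation}\label{eq:cost}
\max\{c(\pi),\widehat c(\pi)\}\le2h+h\sum_{k=1}^\kappa2^k\bar q_k\le Ch.
\end{equation}

Fix an admissible $\pi$ and let $u=c(\pi)/h$, so that $u\ge\eps$. Markov's inequality gives $s_d\le2^{1-k}u$. We use $\min\{x,y\}\le\sqrt{xy}$ and $\sigma_d\le\eps^{3/4}$ to obtain
\[
s_d+\sigma_d\le C\sqrt{u2^{-k}}\quad(k\le0),\qquad
s_d+\sigma_d\le2\sqrt{u\bar q_k}\quad(k\ge1).
\]
Substitute these in \eqref{eq:deviation} and sum as in \eqref{eq:decomp}. Both $|\widehat r-r|$ and $|\widehat c-c|/h$ are at most
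\[
CZ_h^2\eps u^{1/8}\Big(\sum_{k\le0}(1+|k|)^32^{k/8}+\sum_{k=1}^\kappa(1+k)^34^k\bar q_k^{1/8}\Big).
\]
The bracket is bounded by a universal constant, by the decay of $q_k$ and \eqref{eq:small}. Thus, with $W_h=C_1Z_h^2$ for a universal $C_1\ge1$, all admissible $\pi$ and all $\lambda\ge0$ satisfy
\begin{equation}\label{eq:value}
\big|\widehat r(\pi)-\lambda\widehat c(\pi)-V_\lambda(\pi)\big|
\le(1+\lambda h)\,\eps W_h\Big(\frac{c(\pi)}h\Big)^{1/8}.
\end{equation}

\textbf{Step 2: The stopping scale.} Remain on $\mathcal E$ and set $\lambda=3/h$. Since $c(\pi)\ge1$ and $h\le1/\eps$, the error in \eqref{eq:value} is at most $4W_h\eps^{1/8}c(\pi)/h<c(\pi)/h$.

If $\lambda^*h<1$, every admissible policy satisfies
\[
\widehat r+\eps-\frac3h\widehat c<-\frac{2c}h+\eps+\frac ch\le0,
\]
so the algorithm does not commit. If $\lambda^*h\ge4$, then $V_{3/h}(\pi^\circ)\ge c(\pi^\circ)/h-\eps/2$. The index of $\pi^\circ$ then exceeds $3/h$, and the algorithm commits.

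Consequently, every scale that is reached has $\lambda^*h<8$. A commitment occurs only at one of the at most three scales with $1\le\lambda^*h<8$. If there is no commitment, the last scale has $h>1/(2\eps)$ and $\lambda^*h<4$, so $\Gamma=\lambda^*<8\eps$.

The batches of scale $h$ take time
\[
\sum_d(d+1)m_d\le\frac{4h\Lambda}{\eps^2}\Big(\sum_{k\le0}2^{k/2}+\sum_{k\ge1}2^{-k}\Big)\le\frac{18h\Lambda}{\eps^2}.
\]
Summing over scales gives $\lambda^*T_{\rm ex}\le288\Lambda\eps^{-2}$ on $\mathcal E$, and $T_{\rm ex}\le36\Lambda\eps^{-3}$ always. This proves the first part of \eqref{eq:goal}.

\textbf{Step 3: The committed policy.} Suppose that $\mathcal E$ holds and the algorithm commits at scale $h$ with index $\widehat\lambda$. Then $\widehat r(\widehat\pi)+\eps=\widehat\lambda\,\widehat c(\widehat\pi)$. By \eqref{eq:cost} and \eqref{eq:value} at price $\lambda^*$,
\begin{equation}\label{eq:gap}
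\Gamma\le(\lambda^*-\widehat\lambda)\widehat c(\widehat\pi)+\eps+C\eps W_h
\le Ch(\lambda^*-\widehat\lambda)^++C\eps W_h.
\end{equation}
Suppose that $\widehat\lambda<\lambda^*$, and write $c^\circ=c(\pi^\circ)$. The index of $\pi^\circ$ is at most $\widehat\lambda$. Applying \eqref{eq:value} at price $\widehat\lambda$ gives
\[
0\ge\widehat r(\pi^\circ)+\eps-\widehat\lambda\,\widehat c(\pi^\circ)
\ge(\lambda^*-\widehat\lambda)c^\circ+\frac\eps2-9\eps W_h(c^\circ/h)^{1/8}.
\]
Since $y-1\le y^8$ for $y\ge0$,
\[
(\lambda^*-\widehat\lambda)c^\circ\le\frac\eps2\Big(18W_h(c^\circ/h)^{1/8}-1\Big)\le\frac\eps2(18W_h)^8\,\frac{c^\circ}h.
\]
In either case, \eqref{eq:gap} gives $\Gamma\le C\eps W_h^8$.

The tail bound on $Z_h$ implies $\E W_h^8\le C$, and only three deterministic scales are possible. Including the default case, we get $\E[\Gamma\I_{\mathcal E}]\le C\eps$. We always have $\Gamma\le2^\kappa/\eps+1\le\eps^{-2}$, so $\E[\Gamma\I_{\mathcal E^c}]\le\eps$. This completes \eqref{eq:goal}.

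\textbf{Step 4: Regret.} Tasks in the batches earn zero. Each later task is independent of the data that determined $\widehat\pi$. Therefore
\[
\E\sum_{n\le N}(\lambda^*T_n-R_n)\le\lambda^*\E T_{\rm ex}+N\E\Gamma\le C(\Lambda\eps^{-2}+N\eps)\le CN\eps.
\]
Dividing by $\E\sum_nT_n\ge N$ proves the theorem.\qed

\begin{proof}[Proof of Corollary \ref{cor:budget}]
The claim is immediate if $\eps>\eps_0$. Otherwise, condition on the exploration. The number of tasks started in the remaining time is a stopping time bounded by $B$, and their total duration is at least $(B-T_{\rm ex})^+$. By Wald's identity, their expected reward is at least $\lambda^*(B-T_{\rm ex})-B\Gamma$. Discarding a final unfinished task loses at most one. Now apply \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:necessary}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
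\textbf{Step 1: The priors.} For $v\in\{-1,1\}^J$, draw the label $j$ uniformly and then draw $\mu$ as follows:
\[
\begin{array}{c|cccc}
\mu&-1&-1/2&0&1\\\hline
24\,\P(\mu\mid j)&5-3v_j\delta&8+8v_j\delta&8-6v_j\delta&3+v_j\delta
\end{array}
\]
The perturbation $(-3,8,-6,1)$ is orthogonal to $1$, $\mu$ and $\mu^2$. Thus the law of the first two observations does not depend on $v$. Denote initial outcomes by strings of signs. Conditionally on label $j$, direct calculation gives
\[
\P(+)=\frac38,\quad \P(++)=\frac{11}{48},\quad
\E[\mu\I\{+\}]=\frac1{12},\quad
\E[\mu\I\{+-\}]=-\frac{1+v_j\delta}{32},
\]
and, with $\mu^-=\max\{-\mu,0\}$,
\[
\E[\mu^-\mid++]=\frac{1+v_j\delta}{22}\le\frac3{44}.
\]
The posterior mean is positive after $+$ and after $++$. After any negative observation, $\mu\le0$ surely.

Let $\pi_v\in\Pi_J$ use the longer test exactly on the labels with $v_j=1$. If these form a fraction $\phi$ of the labels, its ROI is
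\[
\lambda_v=\frac1{12}+\frac{\phi\delta/32}{1+3\phi/8}\in\Big[\frac1{12},\ \frac1{12}+\frac\delta{44}\Big].
\]
For $J=1$, the two policies have ROIs $1/12$ and $1/12+v_1\delta/44$. Given a first observation $(j,+)$, the longer test changes the net value at price $\lambda_v$ by $(1+v_j\delta)/12-\lambda_v$. This has the sign of $v_j$ and magnitude at least $\delta/17$.

\textbf{Step 2: The loss of an arbitrary test.} Consider any test, with duration $T$ and reward $R$. Modify it to stop at time $\min\{T,2\}$ and to accept exactly when all observations seen are positive. By Step 1, this lowers the expected reward by at most $\frac3{44}\P(T\ge3)$. It saves time worth at least $\frac1{12}\E(T-2)^+$ at price $\lambda_v$.

Say that a \emph{mismatch} occurs if the first observation is $(j,+)$ and the choice of whether to draw a second one disagrees with $\pi_v$. For the modified test, a second observation after a negative one is only a cost. Since $V_{\lambda_v}(\pi_v)=0$ and $\frac1{12}-\frac3{44}=\frac1{66}$, we obtain
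\[
\E[\lambda_vT-R]\ge\frac1{66}\E(T-2)^++\frac\delta{17}\P(\text{mismatch}).
\]
Let $U_v=\E_v\sum_n(T_n-2)^+$, and let $M_v$ be the expected number of mismatches. If $U_v=\infty$, the regret is at least $1/12$. Otherwise, applying the last inequality conditionally to each task gives
\begin{equation}\label{eq:lower}
\REG_{\Pi_J}(N)\ge\frac{U_v/66+\delta M_v/17}{2N+U_v}.
\end{equation}
If some $U_v\ge N$, this is at least $1/198$ and we are done. Assume that all denominators are at most $3N$.

\textbf{Step 3: Information.} Enlarge the transcript by recording $\mu_n$ whenever a third observation is requested. Only these records have conditional laws that depend on $v$. Let $v^j$ be $v$ with coordinate $j$ reversed. Given the first two observations of a task with label $j$, the posteriors under $v$ and $v^j$ have likelihood ratio between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. This is within $4\delta$ of one. Their KL divergence is at most their $\chi^2$ divergence, and hence at most $16\delta^2$.

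By the chain rule, the transcript laws satisfy $\mathrm{KL}(\P_v\|\P_{v^j})\le16\delta^2U_{v,j}$, where $U_{v,j}$ is the expected number of tasks with label $j$ and $T_n\ge3$. Note that $\sum_jU_{v,j}\le U_v$. Let $\bar U$ and $\bar M$ denote averages over $v$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\P_v,\P_{v^j})$ over $v$ and $j$ is at most $\sqrt{8\delta^2\bar U/J}$.

The choice that the controller would make after seeing $(j,+)$ in task $n$ is a test of $v_j$ based on the past and private randomness. Its error probability, averaged over the pair $v,v^j$, is at least $(1-\mathrm{TV}(\P_v,\P_{v^j}))/2$. The observation $(j,+)$ occurs independently with probability $3/(8J)$. Hence
\[
\bar M\ge\frac{3N}{16}\Big(1-\sqrt{8\delta^2\bar U/J}\Big).
\]
Either $\bar U\ge J/(32\delta^2)$ or $\bar M\ge3N/32$. Averaging \eqref{eq:lower}, some $v$ has regret at least $\min\{J/(6336\,\delta^2N),\ \delta/544\}$.
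\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
For $i\in\{1,2\}$, policy $\pi_i$ draws three observations, and draws $576N$ more if exactly $i$ of the three are positive. Both policies accept exactly when the first three are positive.

Put $w=1/(9N)$. Under $G_\pm$, let $\mu=1$ with probability $1-w$ and $\mu=\pm1/2$ otherwise. Under $G_+$, the probabilities of exactly one and exactly two positive observations among three are $9w/64$ and $27w/64$. Thus $c(\pi_1)=12$ and $c(\pi_2)=30$. Under $G_-$, the costs are exchanged. All rewards $r(\pi_i)$ are at least $1-2w\ge7/9$, so $\lambda^*\ge7/108$ under both priors.

Before any task, all previous values equal one with probability at least $8/9$. On this event, the controller's selection has the same law under both priors. Under one of them, it therefore selects the slower policy at least $4N/9$ times in expectation. Its expected time is then at least $12N+18\cdot4N/9=20N$, and its reward is at most $N$. Its regret is at least $7/108-1/20>1/70$.
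\end{proof}

\end{document}
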